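\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\iid}{i.i.d.}

\begin{document}
\title{Telling running-in from selection\\ in extreme shock models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A failure rate may fall because shocks strengthen each system, or merely because weak systems fail first. We show that the size of the fatal shock separates these effects. For \iid\ shocks with a known continuous distribution, the joint law of the failure index and the fatal shock determines the net flow of the hidden threshold across every level at every step, under arbitrary heterogeneity.

Our main theorem concerns running-in: the threshold may rise until the first shock above a given harmful level, and can afterwards only be lowered by such shocks. The sizes of the moves are arbitrary. We characterize the resulting joint laws by explicit inequalities, and find the least strengthening compatible with each of them.

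The shock distribution need not be known if one observes how long the fatal shock remains unbeaten. If the threshold never increases, it remains unbeaten for a further lifetime with probability at most $\log 2$, and this constant is optimal. For thresholds that first rise and then fall, the same data estimate the effect of freezing the threshold at the minimax rate $N^{-1/3}$ from $N$ systems.
\end{abstract}

\section{Introduction}

In an extreme shock model a system receives independent identically distributed (\iid) shocks $X_1,X_2,\dots$ with distribution function $F$, and it fails at the index
\begin{equation}\label{nu}
\nu=\min\{n: X_n\ge\alpha_n\},
\end{equation}
where $\alpha_n$ is its current threshold. The threshold is constant in Gut and H\"usler (1999). In Gut and H\"usler (2005) it is lowered by each non-fatal shock above a harmful level $\beta$. For other history-dependent models see Cha and Finkelstein (2011).

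Cirillo and H\"usler (2011a) added a running-in period. They take levels $\gamma<\beta<\alpha$ and non-decreasing sequences $b_k$, $c_l$ with $b_0=c_0=0$, and set
\begin{equation}\label{CH}
\alpha_n=\alpha+b_{N_+(n)}-c_{N_-(n)}\ge\beta .
\end{equation}
Here $N_-(n)$ counts the harmful shocks among $X_1,\dots,X_{n-1}$, and $N_+(n)$ counts those among them that lie in $[\gamma,\beta)$ and precede the first harmful one. They obtained exact and limit distributions for $\nu$. They also sought a nonparametric treatment by means of urns, as in Cirillo and H\"usler (2009, 2011b). The urns imitate the failure probabilities and bypass the threshold itself.

This leaves a basic question. Can one learn from failures, without a parametric model, that the threshold increases, and by how much? The obstacle is selection. A population with different constant thresholds already has a decreasing failure rate, by the argument of Proschan (1963). The known ways of separating selection from individual change rely on additional structure, such as proportional hazards with covariates (Elbers and Ridder, 1982), a latent L\'evy process (Abbring, 2012), or repeated spells of a latent Brownian motion (Alvarez et al., 2024). Liu (2026) studies what survival data alone can identify.

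We use instead the size $X_\nu$ of the fatal shock. Such marks have a history. Flinn and Heckman (1982) use durations and accepted wages in job search, which has the form (\ref{nu}), and Dufresne and Gerber (1988) relate the claim causing ruin to the preceding surplus. The idea of reading dynamics from a family of marginal laws is familiar from Dupire (1994). We know of no earlier result that determines what these data imply about a threshold with unrestricted heterogeneity and unrestricted moves.

Section 2 describes the models. In Section 3 we assume that $F$ is known and continuous. Theorem \ref{flux} shows that the law of $(\nu,X_\nu)$ determines the net flow of the threshold. Our main result, Theorem \ref{main}, solves the inverse problem for the running-in mechanism with a given $\beta$ and moves of arbitrary size. It lists all restrictions that this mechanism puts on the law of $(\nu,X_\nu)$, and it constructs one compatible model whose running-in is weakest at all ages and all levels simultaneously.

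Section 4 removes the knowledge of $F$, at the price of observing the shocks after the failure. It contains the $\log2$ inequality and the minimax theorem. Section 5 discusses the scope of the results.

\section{Extreme shock models with a hidden moving threshold}

A \emph{model} consists of a filtration $(\mathcal F_n)_{n\ge0}$, shocks $X_n$ and thresholds $\alpha_n\in[-\infty,\infty]$, $n\ge1$. The shock $X_n$ is $\mathcal F_n$-measurable, is independent of $\mathcal F_{n-1}$ and has the continuous distribution function $F$. The threshold $\alpha_n$ is $\mathcal F_{n-1}$-measurable. Thus it may depend on hidden features of the system, on its age, on all earlier shocks and on additional noise. We allow $\nu=\infty$.

Replacing $X_n$ by $F(X_n)$ and $\alpha_n$ by $F(\alpha_n)$ almost surely changes neither $\nu$ nor the order of the shocks. Unless we mention the original scale, we therefore assume that
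\[
X_n \text{ is uniform on } [0,1],\qquad \alpha_n\in[0,1].
\]
The \emph{failure law} is the law of $(\nu,X_\nu)$ on $\{\nu<\infty\}$. A model is \emph{non-increasing} if almost surely $\alpha_{n+1}\le\alpha_n$ for all $n<\nu$. Non-decreasing and constant models are defined likewise.

Fix $\beta\in(0,1)$. Call a shock harmful if it is at least $\beta$, and mild otherwise, and let $W$ be the index of the first harmful shock. A \emph{running-in model} is a model in which, almost surely, $\alpha_n\ge\beta$ for $n\le\nu$, and for $n<\nu$
\[
\begin{array}{ll}
\alpha_{n+1}\ge\alpha_n &\text{if } n<W,\\
\alpha_{n+1}\le\alpha_n &\text{if } X_n\ge\beta,\\
\alpha_{n+1}=\alpha_n &\text{if } n>W \text{ and } X_n<\beta .
\end{array}
\]
These are the directions of the moves in (\ref{CH}), with their sizes left free. In particular (\ref{CH}) is included when $\gamma,\alpha,(b_k),(c_l)$ vary from system to system in any way. The \emph{running-in laws} are
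\[
h_n=P\{\alpha_n\in\cdot\mid W\ge n\}.
\]
Thus $h_n$ is the distribution of strength after $n-1$ mild shocks. No system fails under mild shocks, so any difference between $h_n$ and $h_1$ is true strengthening. Neither $W$ nor the thresholds are observed.

For finite measures $a,b$ on $[0,1]$ we write $|a|$ for the total mass, and $a\le b$ if $b-a$ is a measure. We write $a\preceq b$ if $|a|=|b|$ and $a[0,x]\ge b[0,x]$ for all $x$. If $|a|=|b|$, the usual quantile coupling gives a Markov kernel from $a$ to $b$, which we call the \emph{quantile kernel}. It carries the mass $(a[0,x]-b[0,x])^+$ from $[0,x]$ to $(x,1]$, and the mass $(a[0,x]-b[0,x])^-$ in the other direction. It moves only upwards if $a\preceq b$, and only downwards if $b\preceq a$.

\section{The distribution of $(\nu,X_\nu)$}

\subsection{Arbitrary thresholds}

Put
\[
\mu_n=P\{\nu\ge n,\ \alpha_n\in\cdot\},\qquad \mu_n'(dx)=x\,\mu_n(dx),
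\]
\[
J_n(x)=\mu_n'[0,x]-\mu_{n+1}[0,x].
\]
The passage from $\mu_n$ to $\mu_n'$ is selection. The passage from $\mu_n'$ to $\mu_{n+1}$ is motion.

\begin{thm}\label{flux}
i) In every model
\begin{equation}\label{dens}
P\{\nu=n,\ X_\nu\in dx\}=\mu_n[0,x]\,dx,
\end{equation}
and the failure law determines all $\mu_n$ and $J_n$. A sub-probability measure on $\{1,2,\dots\}\times[0,1]$ is a failure law if and only if it has non-decreasing densities $g_n$ with $g_n\le s_n:=1-\sum_{j<n}\int_0^1g_j(x)\,dx$.

ii) In every model
\begin{equation}\label{cross}
J_n(x)=P\{\nu>n,\ \alpha_n\le x<\alpha_{n+1}\}-P\{\nu>n,\ \alpha_{n+1}\le x<\alpha_n\}.
\end{equation}

iii) Every failure law arises from a model in which the two probabilities in (\ref{cross}) equal $J_n(x)^+$ and $J_n(x)^-$ for all $n$ and $x$. Hence it arises from a non-increasing, non-decreasing or constant model if and only if all $J_n\le0$, all $J_n\ge0$ or all $J_n=0$, respectively.
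\end{thm}

\begin{proof}
The shock $X_n$ is independent of $(1\{\nu\ge n\},\alpha_n)$. This gives (\ref{dens}) and $P\{\nu>n,\alpha_n\in\cdot\}=\mu_n'$. By right-continuity, (\ref{dens}) determines $\mu_n[0,x]$ for $x<1$, and $|\mu_n|=P\{\nu\ge n\}$. This also proves that the conditions in i) are necessary. Moreover
\[
J_n(x)=P\{\nu>n,\alpha_n\le x\}-P\{\nu>n,\alpha_{n+1}\le x\},
\]
which is (\ref{cross}).

Now let $g_n$ be as in i), and take it right-continuous on $[0,1)$. Define $\mu_n$ by $\mu_n[0,x]=g_n(x)$ for $x<1$ and $|\mu_n|=s_n$. Integration by parts gives $|\mu_n'|=s_n-\int_0^1g_n=|\mu_{n+1}|$. Draw $\alpha_1$ from $\mu_1$. On $\{\nu>n\}$ obtain $\alpha_{n+1}$ from $\alpha_n$ by the quantile kernel from $\mu_n'$ to $\mu_{n+1}$, using independent randomness. By induction this model has the measures $\mu_n$. So it has the densities $g_n$ and the crossing probabilities stated in iii). The last assertion follows by considering rational $x$.
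\end{proof}

Neither coordinate suffices alone. Every law of $\nu$ is produced by a threshold that drops from $1$ to $0$ at an independent time. Every possible law of $X_\nu$ is produced by a constant threshold distributed as $\alpha_\nu$, with $\alpha_\infty:=1$.

Some information on $F$ is needed as well. Let $(T,V)$ be any pair of positive random variables, independent of the shocks. On the original scale take exponential shocks with rate $r=(\frac12\log t)^{1/2}$, and let the threshold drop from $\infty$ to $V\wedge r$ at the index $\lceil tT\rceil$. The remaining life has mean at most $\sqrt t$ and the overshoot has mean $1/r$. So these non-increasing models have $(\nu/t,X_\nu)\to(T,V)$ in probability as $t\to\infty$.

When $F$ is known, all the parameters of (\ref{CH}) can be recovered under arbitrary heterogeneity of the initial strength.

\begin{cor}
On the original scale let $F$ be known, continuous and strictly increasing on $[0,\infty)$, with $F(0)=0$. In (\ref{CH}) let $0\le\gamma<\beta$ and $b_1,c_1>0$. Let $\alpha$ be random and independent of the shocks, with $\alpha-c_l>\beta$ for all $l$. Then the failure law determines $\gamma$, $\beta$, all $b_k$, all $c_l$ and the law of $\alpha$.
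\end{cor}

\begin{proof}
We know all $\mu_n$ on the original scale, and $\mu_1$ is the law of $\alpha$. Let $a$ be the least point of its support. The least point of the support of $\mu_{l+1}$ is $a-c_l$, since $l$ consecutive harmful non-fatal shocks have positive probability given $\alpha$. This gives $c_l$. Next,
\[
\mu_2[0,a)=E[F(\alpha)-F(\beta);\ \alpha<a+c_1]
\]
gives $\beta$.

We continue by induction on $n\ge1$. The contribution of $\{W\le n\}$ to $\mu_{n+1}$ involves only the quantities just found and, if $n\ge2$, $\gamma,b_1,\dots,b_{n-1}$. Subtracting it and normalizing, we get the law of $\alpha+b_B$, where $B$ is binomial with parameters $n$ and $1-F(\gamma)/F(\beta)$ and is independent of $\alpha$. Dividing Laplace transforms gives the law of $b_B$. Its largest value is $b_n$, and for $n=1$ its mass at zero is $F(\gamma)/F(\beta)$.
\end{proof}

\subsection{Running-in thresholds}

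The net flow can hide running-in, since damaged systems move down while undamaged ones move up. We now find how much running-in the data force.

Given a failure law and $\beta\in(0,1)$, define
\[
m_n=\beta^{1-n}\mu_n,\qquad M_n(x)=m_n[0,x],\qquad d_n(dx)=\frac{x-\beta}{\beta}\,m_n(dx),
\]
and
\[
L_n(x)=\max\Big\{d_n[0,x],\ \sup_{0\le y\le x}\big(M_{n+1}(y)-M_n(y)\big)\Big\},\qquad q_n=\bigwedge_{j>n}m_j .
\]
Here $q_n$, $n\ge0$, is the largest measure with $q_n\le m_j$ for all $j>n$. It is obtained by taking the infimum of densities with respect to a common dominating measure, and $q_{n-1}\le q_n$. Finally let $K_1=0$ and
\begin{equation}\label{rec}
K_{n+1}(x)=\sup_{x\le y\le1}\big\{K_n(y)+L_n(y)-q_n(x,y]\big\}.
\end{equation}
All these quantities depend only on $\beta$ and the failure law.

\begin{thm}\label{main}
A failure law arises from a running-in model with harmful level $\beta$ if and only if the following hold for every $n\ge1$.
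\begin{enumerate}
\item[(A)] $\mu_n[0,\beta)=0$.
\item[(B)] $m_{n+1}(x,1]\ge m_n(x,1]$ for all $x\in[0,1]$.
\item[(C)] Whenever $1\ge x_1\ge\dots\ge x_n\ge x_{n+1}=0$,
\[
\sum_{j=1}^nL_j(x_j)\le\sum_{j=1}^nq_j(x_{j+1},x_j].
\]
\end{enumerate}
In that case $M_n-K_n$ is the distribution function of a probability measure $h_n^*$. Every running-in model with this $\beta$ and this failure law satisfies
\[
h_n^*\preceq h_n\qquad\text{for all } n,
\]
and one such model has $h_n=h_n^*$ for all $n$.
\end{thm}

Condition (C) compares a demand with a supply. In our normalization, at least the mass $L_j(x)$ must be damaged at step $j$ and land at or below $x$. Normalized damaged mass never decreases, so it must fit under all later $m_i$. Such conditions are of the type introduced by Strassen (1965). The proof places damaged mass as high as possible, as in the best-fit rule for planar matching (Shor, 1986), and (\ref{rec}) has the form of the recursion for queues in series (Glynn and Whitt, 1991). We first reduce the problem to one about measures.

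\begin{lem}\label{split}
Let $m_n$ be finite measures and $h_n$ probability measures on $[\beta,1]$, and define $d_n$ as above. There is a running-in model with $\mu_n=\beta^{n-1}m_n$ and running-in laws $h_n$ if and only if there are measures $e_n$ on $[\beta,1]$ such that, with $k_n=e_1+\dots+e_{n-1}$,
\begin{equation}\label{sys}
m_n=h_n+k_n,\qquad h_n\preceq h_{n+1},\qquad e_n\preceq d_n\qquad(n\ge1).
\end{equation}
\end{lem}

\begin{proof}
In a running-in model put
\[
k_n=\beta^{1-n}P\{W<n\le\nu,\ \alpha_n\in\cdot\},\qquad
e_n=\beta^{-n}P\{\nu>n,\ X_n\ge\beta,\ \alpha_{n+1}\in\cdot\}.
\]
Since $W\le\nu$ and $P\{W\ge n\}=\beta^{n-1}$, we have $m_n=h_n+k_n$ and $k_1=0$. A damaged system receives a mild shock with probability $\beta$, and then it survives and keeps its threshold. Splitting according to whether $X_n$ is mild gives $k_{n+1}=k_n+e_n$. Further,
\[
P\{\nu>n,\ X_n\ge\beta,\ \alpha_n\in dx\}=(x-\beta)\mu_n(dx)=\beta^nd_n(dx),
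\]
and on this event the threshold does not increase. Hence $e_n\preceq d_n$. Given $W\ge n+1$, the law of $\alpha_n$ is still $h_n$ and $\alpha_{n+1}\ge\alpha_n$. Hence $h_n\preceq h_{n+1}$.

Conversely, assume (\ref{sys}) and draw $\alpha_1$ from $h_1$. If $n<W$, move the threshold by the quantile kernel from $h_n$ to $h_{n+1}$. If $\beta\le X_n<\alpha_n$, move it by the quantile kernel from $d_n$ to $e_n$. Otherwise leave it unchanged. We claim that
\[
P\{W\ge n,\alpha_n\in\cdot\}=\beta^{n-1}h_n,\qquad P\{W<n\le\nu,\alpha_n\in\cdot\}=\beta^{n-1}k_n .
\]
This holds for $n=1$. If it holds for $n$, mild shocks turn these two measures into $\beta^nh_{n+1}$ and $\beta^nk_n$. The survivors of harmful shocks have the measure $\beta^nd_n$, which is moved to $\beta^ne_n$. This proves the claim for $n+1$. By (\ref{sys}) the moves almost surely have the required directions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
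\emph{Necessity and the bound.} Take a running-in model with the given failure law. Then (A) holds, Lemma \ref{split} applies, and (B) follows from $h_n\preceq h_{n+1}$ and $k_n\le k_{n+1}$. By (\ref{sys}), $e_n[0,x]\ge d_n[0,x]$, and for $y\le x$
\[
e_n[0,x]\ge e_n[0,y]=M_{n+1}(y)-M_n(y)+h_n[0,y]-h_{n+1}[0,y]\ge M_{n+1}(y)-M_n(y).
\]
Thus $e_n[0,x]\ge L_n(x)$. For $j>n$ we have $k_{n+1}\le k_j\le m_j$, so that
\begin{equation}\label{cap}
k_{n+1}\le q_n .
\end{equation}
Consequently, for $x\le y$,
\[
k_{n+1}[0,x]=k_{n+1}[0,y]-k_{n+1}(x,y]\ge k_n[0,y]+L_n(y)-q_n(x,y].
\]
By induction $k_n[0,x]\ge K_n(x)$, that is,
\begin{equation}\label{bound}
h_n[0,x]\le M_n(x)-K_n(x).
\end{equation}
Iterating (\ref{rec}) gives
\[
K_{n+1}(x)=\sup_{1\ge x_1\ge\dots\ge x_n\ge x_{n+1}=x}\ \sum_{j=1}^n\big(L_j(x_j)-q_j(x_{j+1},x_j]\big).
\]
So (C) says exactly that $K_{n+1}(0)\le0$. This holds because $K_{n+1}(0)\le k_{n+1}\{0\}=0$.

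\emph{Sufficiency and attainment.} Assume (A), (B) and (C). By (A), $d_n$ is a non-negative measure. The identity $|\mu_{n+1}|=|\mu_n'|$ becomes
\begin{equation}\label{mass}
|m_{n+1}|=|m_n|+|d_n|.
\end{equation}
With (B) this gives $M_{n+1}-M_n\le|d_n|$. Hence $L_n$ is non-negative and non-decreasing, with $L_n(1)=|d_n|$.

We prove by induction that $K_n$ is the distribution function of a measure $k_n\le q_{n-1}$. This is clear for $n=1$. Suppose it holds for $n$. Then $r=q_n-k_n$ is a non-negative measure, and by (\ref{rec})
\[
\Delta(x):=K_{n+1}(x)-K_n(x)=\sup_{x\le y\le 1}\{L_n(y)-r(x,y]\}.
\]
In particular $\Delta\ge L_n$ and $\Delta(1)=|d_n|$. Since $K_n(0)=0$, condition (C) gives $\Delta(0)=0$. We claim that
\begin{equation}\label{incr}
0\le\Delta(x')-\Delta(x)\le r(x,x']\qquad(x<x').
\end{equation}
For $y\ge x'$ we have
\[
L_n(y)-r(x',y]=L_n(y)-r(x,y]+r(x,x']\le\Delta(x)+r(x,x'],
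\]
which proves the upper inequality. For the lower one, $L_n(y)-r(x,y]$ is at most $L_n(y)-r(x',y]\le\Delta(x')$ if $y\ge x'$, and at most $L_n(x')\le\Delta(x')$ if $x\le y<x'$.

By (\ref{incr}), $\Delta$ is non-decreasing and right-continuous, and it is the distribution function of a measure $e_n\le r$. So $k_{n+1}=k_n+e_n\le q_n$, which completes the induction.

As $k_n\le q_{n-1}\le m_n$, the difference $h_n^*=m_n-k_n$ is a non-negative measure, and $h_n^*$ and $e_n$ live on $[\beta,1]$. By (\ref{mass}) and $|e_n|=|d_n|$, each $h_n^*$ has mass one. The inequality $e_n[0,x]\ge L_n(x)$ gives both $e_n\preceq d_n$ and
\[
h_{n+1}^*[0,x]-h_n^*[0,x]=M_{n+1}(x)-M_n(x)-e_n[0,x]\le0 .
\]
Thus (\ref{sys}) holds. Lemma \ref{split} supplies a running-in model with running-in laws $h_n^*$, and by (\ref{dens}) it has the given failure law. It is the least one by (\ref{bound}).
\end{proof}

The following example shows both the reach and the limit of the theorem. Let $\beta=1/2$, and let $\alpha_1$ be $3/4$ or $1$ with equal probabilities. A mild first shock sets the threshold to $1$, a harmful non-fatal first shock sets it to $z$, and there are no later moves. Then
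\[
\mu_1'=\tfrac38\delta_{3/4}+\tfrac12\delta_1,\qquad \mu_2=\tfrac38\delta_z+\tfrac12\delta_1 .
\]
For $z=3/4$ the failure law is that of a constant model, so in general only a bound on $h_n$ is possible. For $z=1/2$ all $J_n\le0$, and the net flow shows no strengthening at all. Yet $K_2\ge L_1=3/4$ on $[1/2,1]$, so $h_2^*=\delta_1$. Theorem \ref{main} detects that every undamaged system has reached full strength.

For the models (\ref{CH}) with countably many types and no coincidences among the levels, the bound is exact in the following strong sense.

\begin{cor}\label{rigid}
Let $F$ be continuous and strictly increasing on $[0,\infty)$. In (\ref{CH}), on the original scale, fix $\beta$ and let $(\gamma,\alpha,(b_k),(c_l))$ be independent of the shocks and take countably many values, each with $0\le\gamma<\beta$ and $b_k$ strictly increasing. Let $D$ be the set of all possible levels $\alpha+b_k$, and assume that no level $\alpha+b_k-c_l$ with $l\ge1$ lies in $D$. Then all running-in models with the same harmful level and the same failure law have the same running-in laws, namely $h_n=m_n-q_{n-1}$.
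\end{cor}

\begin{proof}
Pass to the uniform scale, which keeps distinct levels distinct. In the given model $h_j$ lives on $D$ and $k_j$ on its complement. Given the type and $W\ge j$, the number $N_+(j)$ is binomial and tends to infinity in probability. By dominated convergence $m_j\{x\}=h_j\{x\}\to0$ for each $x\in D$. Since $D$ is countable, $q_{n-1}(D)=0$, and so $|q_{n-1}|\le m_n(D^c)=|m_n|-1$. In any running-in model with the same failure law, $|k_n|=|m_n|-1$ and $k_n\le q_{n-1}$ by (\ref{cap}). This forces $k_n=q_{n-1}$.
\end{proof}

\subsection{A confidence bound for the gain}

Fix $\beta$, $n$ and a continuous non-decreasing function $\varphi$ on $[0,1]$. The gain from running-in, and its least value given the failure law, are
\[
\Gamma=\int\varphi\,dh_n-\int\varphi\,dh_1,\qquad \Gamma^*=\int\varphi\,dh_n^*-\int\varphi\,d\mu_1 .
\]
An empirical law cannot be inserted in (\ref{rec}), since it has no densities. We use the neighbourhood method of Donoho (1988).

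Let $\Phi$ be the distribution function of $\nu+X_\nu$, which is taken to be $\infty$ if $\nu=\infty$. Let $\Phi_N$ be its empirical version from $N$ independent copies of the system. For $\eta\in(0,1)$ put $\varepsilon_N=(\log(2N^2/\eta)/(2N))^{1/2}$. Let $\widehat\Gamma_N$ be the infimum of $\Gamma$ over all running-in models with $\sup|\Phi-\Phi_N|<\varepsilon_N$, or zero if there is none. It is measurable, because for each model this inequality defines an open set of samples.

\begin{thm}\label{conf}
In every running-in model $P\{\widehat\Gamma_N\le\Gamma^*\}\ge1-\eta$ for all $N$, and $\widehat\Gamma_N\to\Gamma^*$ almost surely. Any statistic of these data that is at most $\Gamma$ with probability at least $1-\eta$ in all running-in models is also at most $\Gamma^*$ with probability at least $1-\eta$.
\end{thm}

\begin{proof}
The inequality $P\{\sup|\Phi-\Phi_N|\ge\varepsilon\}\le2e^{-2N\varepsilon^2}$ of Massart (1990) shows that the least model of Theorem \ref{main} enters the infimum with probability at least $1-\eta/N^2$. This proves the first claim. By the Borel--Cantelli lemma it enters the infimum for all large $N$, almost surely.

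Fix such an outcome. Choose models entering the infimum whose gains are within $1/N$ of $\widehat\Gamma_N$. Their functions $\Phi$ converge uniformly to the true one. Their measures $h_j,e_j$ live on $[\beta,1]$ and have mass at most $\beta^{-j}$. So every subsequence has a further one along which all these measures converge weakly. The relations (\ref{sys}) are preserved, and by Lemma \ref{split} the limits belong to a running-in model. Since
\[
\Phi(j+x)=1-|\mu_j|+\int(x-a)^+\mu_j(da),\qquad 0\le x\le1,
\]
this model has the true failure law. Its gain is therefore at least $\Gamma^*$, and it is the limit of the chosen gains. Hence $\liminf\widehat\Gamma_N\ge\Gamma^*$.

For the last claim, apply the hypothesis to the least model, in which the data have the same law.
\end{proof}

\section{A link to distribution-free inference}

Now let $F$ be unknown. It may even vary between systems: we allow a continuous $\mathcal F_0$-measurable $F$, with $X_n$ having conditional distribution function $F$ given $\mathcal F_{n-1}$. The transformation to the uniform scale again produces a model in the sense of Section 2.

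Suppose that the same stream of shocks is observed after the failure, for instance while it acts on a replacement. On $\{\nu<\infty\}$ let
\[
\kappa=\min\{j\ge1:X_{\nu+j}>X_\nu\}-1
\]
be the number of further shocks for which the fatal one remains unbeaten. The pair $(\nu,\kappa)$ does not depend on the scale. To observe it, shocks need only be counted and compared.

\subsection{The exact distribution}

For $n,r\ge1$ put
\[
A_n(r)=\frac1rP\{\nu=n\}+P\{\nu=n+1,\kappa\ge r-1\}-\frac{r+1}{r}P\{\nu=n,\kappa\ge r\}.
\]

\begin{thm}\label{rank}
In every model, for $n,r\ge1$,
\begin{equation}\label{mom}
\int x^r\mu_n(dx)=P\{\nu\ge n\}-r\,P\{\nu=n,\ \kappa\ge r-1\}.
\end{equation}
Hence the law of $(\nu,\kappa)$ and the failure law on the uniform scale determine each other. The law of $(\nu,\kappa)$ is shared by a non-increasing model if and only if
\begin{equation}\label{cm}
\sum_{i=0}^j(-1)^i\binom jiA_n(r+i)\ge0\qquad\text{for all } n,r\ge1,\ j\ge0 .
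\end{equation}
\end{thm}

\begin{proof}
By (\ref{dens}) and the independence of the later shocks,
\[
P\{\nu=n,\kappa\ge r-1\}=\int_0^1x^{r-1}\mu_n[0,x]\,dx=\frac1r\int(1-x^r)\,\mu_n(dx).
\]
This is (\ref{mom}), and a finite measure on $[0,1]$ is determined by its mass and moments. Next, $J_n(x)=\mu_{n+1}(x,1]-\mu_n'(x,1]$, so (\ref{mom}) gives
\[
r\int_0^1x^{r-1}J_n(x)\,dx=\int x^r\mu_{n+1}(dx)-\int x^{r+1}\mu_n(dx)=-rA_n(r).
\]
The sum in (\ref{cm}) therefore equals $-\int_0^1x^{r-1}(1-x)^jJ_n(x)\,dx$. Approximation by Bernstein polynomials and the right-continuity of $J_n$ show that (\ref{cm}) is equivalent to $J_n\le0$ for all $n$. Now apply Theorem \ref{flux}.
\end{proof}

Each sum in (\ref{cm}) is the mean of a bounded function of $(\nu,\kappa)$. Test these countably many inequalities by Hoeffding's bound, at fixed positive levels with sum $\eta$. This gives a test of ``no strengthening'' with level $\eta$ at every sample size. It is consistent against every law of $(\nu,\kappa)$ that no non-increasing model produces. Theorem \ref{main} also applies to these data, provided the probability of a harmful shock is known and is the same for all systems.

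\subsection{A universal bound and the asymptotic distribution}

The ratio $\kappa/\nu$ alone already gives a test. Write $p_n=1-\alpha_n$ for the conditional failure probability.

\begin{thm}\label{logtwo}
Let $s>0$.

i) In every non-increasing model
\begin{equation}\label{log}
P\{\nu<\infty,\ \kappa\ge s\nu\}\le\frac{\log(1+s)}{s}.
\end{equation}

ii) Consider non-decreasing models indexed by $t$, with $\nu<\infty$ and $p_1\le\varepsilon(t)$ almost surely, where $\varepsilon(t)\to0$ as $t\to\infty$. Then
\[
\liminf_{t\to\infty}P\{\kappa\ge s\nu\}\ge\frac{\log(1+s)}{s}.
\]
The probabilities converge to the right-hand side if and only if $\sum_{n\le\nu}(p_n-p_\nu)\to0$ in probability. In particular, constant models show that (\ref{log}) is optimal.
\end{thm}

\begin{proof}
On $\{\nu<\infty\}$ put $\Lambda=\sum_{n\le\nu}p_n$ and $R=\nu p_\nu$. Given $\mathcal F_{n-1}$ and $\nu=n$, the variable $(1-X_n)/p_n$ is uniform. Hence
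\begin{equation}\label{rep}
P\{\nu<\infty,\kappa\ge s\nu\}=\int_0^1E\big[(1-up_\nu)^{\lceil s\nu\rceil};\ \nu<\infty\big]\,du .
\end{equation}
For $\theta\ge0$ the process
\[
(1+\theta1\{\nu\le n\})\prod_{j\le n\wedge\nu}(1+\theta p_j)^{-1},\qquad n\ge0,
\]
is a bounded martingale with mean one. Therefore
\begin{equation}\label{mart}
E\Big[\prod_{j\le\nu}(1+\theta p_j)^{-1};\ \nu<\infty\Big]\le\frac1{1+\theta},
\end{equation}
with equality if $\nu<\infty$ almost surely. The product is at least $e^{-\theta\Lambda}$.

i) Here $R\ge\Lambda$, so $(1-up_\nu)^{\lceil s\nu\rceil}\le e^{-usR}\le e^{-us\Lambda}$. By (\ref{mart}), the integral (\ref{rep}) is at most $\int_0^1(1+us)^{-1}du=s^{-1}\log(1+s)$.

ii) Now $R\le\Lambda$, and $p_n\le\varepsilon=\varepsilon(t)$ for $n\le\nu$. By convexity $e^{\theta p}\le1+\theta'p$ on $[0,\varepsilon]$, where $\theta'=(e^{\theta\varepsilon}-1)/\varepsilon$. Equality in (\ref{mart}) gives
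\[
(1+\theta')^{-1}\le Ee^{-\theta\Lambda}\le(1+\theta)^{-1}.
\]
So $\Lambda$ converges in law to a standard exponential variable. For $0\le y\le1$ and $m=\lceil s\nu\rceil$ we have
\[
0\le e^{-s\nu y}-e^{-my}\le y,\qquad 0\le e^{-my}-(1-y)^m\le my^2e^{-my}\le y .
\]
With $y=up_\nu$, (\ref{rep}) becomes
\[
P\{\kappa\ge s\nu\}=\frac{\log(1+s)}s+E\int_0^1\big(e^{-usR}-e^{-us\Lambda}\big)\,du+o(1).
\]
The integral lies between $\frac s2(\Lambda-R)e^{-s\Lambda}$ and $\min\{1,s(\Lambda-R)\}$. Its mean is thus non-negative. Since $\Lambda$ is tight, the mean tends to zero exactly when $\Lambda-R\to0$ in probability.
\end{proof}

Take $s=1$. Among $N$ independent non-increasing systems, the number with $\kappa\ge\nu$ is stochastically at most binomial with parameters $N$ and $\log2\approx0.693$. This holds even if each system has its own shock distribution, initial strength and weakening mechanism.

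\subsection{Estimating the effect of the moves}

Fix a horizon $\tau$. For $1\le n\le\tau$ let
\[
S(n)=P\{X_i<\alpha_{i\wedge n}\text{ for all } i\le\tau\}=\int x^{\tau-n+1}\mu_n(dx)
\]
be the probability of surviving $\tau$ shocks if the threshold is frozen from the $n$th shock on. Then $S(1)$ describes selection alone, and $S(\tau)=P\{\nu>\tau\}$ is the actual survival probability. We estimate the curve $S$ in the norm $\|f\|=\tau^{-1}\sum_{n\le\tau}|f(n)|$.

Split $\{1,\dots,\tau\}$ into $B=\min\{\tau,\lceil N^{1/3}\rceil\}$ consecutive blocks whose sizes differ by at most one. On each block let $\widehat S$ be the average, over the block and over $N$ independent copies of the system, of
\[
Z(n)=1\{\nu\ge n\}-(\tau-n+1)\,1\{\nu=n,\ \kappa\ge\tau-n\}.
\]
This uses the failure index, censored at $\tau$, and one more bit: whether the fatal shock is still unbeaten at $\tau$.

\begin{thm}\label{rate}
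i) Suppose that almost every threshold path, up to failure, is first non-decreasing and then non-increasing, as it is in any running-in model. Then for all $N$ and $\tau$
\[
E\|\widehat S-S\|\le6N^{-1/3}.
\]
ii) Let $\tau\ge8N^{1/3}$. For every estimator $\widetilde S$, even one that knows $F$ and uses all shocks and failure indices of the $N$ systems, there is a running-in model with $\beta=1-1/\tau$ in which
\[
E\|\widetilde S-S\|\ge N^{-1/3}/3000 .
\]
\end{thm}

\begin{proof}
i) For $n<\tau$,
\[
S(n+1)-S(n)=E\big[\alpha_{n+1}^{\tau-n}-\alpha_n^{\tau-n};\ \nu>n\big].
\]
The integrand can be positive only on the rising part of the path. There it is at most $\alpha_{n+1}^{\tau-n}-\alpha_n^{\tau-n+1}$, and these non-negative terms telescope to at most one. So the positive variation of $S$ is at most one. Since $0\le S\le1$, its total variation is at most three.

By (\ref{mom}), $EZ(n)=S(n)$. On a block $I$ the sum $\sum_{n\in I}|E\widehat S(n)-S(n)|$ is at most $|I|-1$ times the variation of $S$ on $I$, and $|I|-1\le\tau N^{-1/3}$. Hence $\|E\widehat S-S\|\le3N^{-1/3}$. Also $|\sum_{n\in I}Z(n)|\le|I|+\tau1\{\nu\in I\}$. By the Cauchy--Schwarz inequality,
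\[
E\|\widehat S-E\widehat S\|\le\frac1{\tau\sqrt N}\sum_I\Big(|I|+\tau\sqrt{P\{\nu\in I\}}\Big)\le\frac{1+\sqrt B}{\sqrt N}\le3N^{-1/3}.
\]

ii) We embed a current status problem and use Assouad's method (Tsybakov, 2009, Chapter 2). Let $\sigma\in\{1,2,\dots,\infty\}$ be independent of the shocks, with $\pi(n)=P\{\sigma>n\}$. Put $\alpha_n=1$ if $\sigma\le n\wedge W$, and $\alpha_n=\beta$ otherwise. This is a running-in model. Given the shocks, $\nu=W$ with probability $\pi(W)$, and otherwise $\nu=\infty$. Moreover
\[
1-S(n)=\sum_{j<n}P\{W=j\}\pi(j)+(\beta^{n-1}-\beta^\tau)\pi(n).
\]
For $n\le\tau/4$ we have $\beta^{n-1}-\beta^\tau\ge3/4-1/e>3/8$, while $P\{W=j\}\le1/\tau$. So any two choices $\pi,\pi'$ satisfy
\begin{equation}\label{sep}
\sum_{n\le\tau/4}|S(n)-S'(n)|\ge\Big(\frac38-\frac14\Big)\sum_{n\le\tau/4}|\pi(n)-\pi'(n)|.
\end{equation}

Here $B=\lceil N^{1/3}\rceil\le\tau/4$. Let $\ell=\lfloor\tau/(4B)\rfloor\ge\tau/(8B)$. For $\omega\in\{0,1\}^B$ define the non-increasing function
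\[
\pi_\omega(n)=\frac34-\frac{i-\omega_i}{4B}\quad\text{for }(i-1)\ell<n\le i\ell,\ 1\le i\le B,
\]
with $\pi_\omega(n)=1/2$ for $n>B\ell$. If $H$ denotes Hamming distance, (\ref{sep}) gives
\[
\|S_\omega-S_{\omega'}\|\ge\frac{H(\omega,\omega')}{256B^2}.
\]

The Kullback divergence between Bernoulli laws with parameters $p,p'\in[1/2,3/4]$ is at most $\frac{16}3(p-p')^2$. The index $W$ falls in a given interval of length $\ell$ with probability at most $1/(4B)$. So if $H(\omega,\omega')=1$, the divergence between the laws of all the data is at most $N/(12B^3)\le1/12$. By Pinsker's inequality their total variation distance is less than $1/4$. Thus, for uniformly distributed $\omega$, any estimator of $\omega_i$ errs with probability at least $3/8$.

Let $\widehat\omega$ minimize $\|\widetilde S-S_{\omega'}\|$ over $\omega'$. Then $\|\widetilde S-S_\omega\|\ge\frac12\|S_{\widehat\omega}-S_\omega\|$. The risk averaged over $\omega$ is therefore at least
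\[
\frac{3B/8}{512B^2}\ge\frac3{8192}N^{-1/3}\ge\frac{N^{-1/3}}{3000}.\qedhere
\]
\end{proof}

The upper bound does not depend on $\tau$ or on the size of the failure probabilities. It therefore holds uniformly in the regime of high thresholds and long lives studied by Cirillo and H\"usler (2011a).

\section{Conclusion}

In an extreme shock model, selection acts on the law of the threshold in a known way, and the fatal shock reveals that law at every age. This separates selection from net motion. For the running-in mechanism it leads to a complete description of the possible failure laws and to the least strengthening that each of them implies. If the shocks are followed beyond the failure, comparisons between shocks can replace the knowledge of their distribution.

The results need shocks that are \iid, at least given the system, with a continuous distribution. Theorem \ref{main} takes the harmful level as given and leaves the lower level $\gamma$ free. If $\gamma$ is prescribed as well, its conditions remain necessary and its bound remains valid, but we do not claim that they remain sharp. We have given no formula for the largest compatible gain outside Corollary \ref{rigid}, and no rate in Theorem \ref{conf}.

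\end{document}
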